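# Incomplete Cholesky in One Round: Exact Distributed Adaptive Sampling with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Incomplete Cholesky decomposition is a standard way to select landmark points for kernel PCA and other kernel methods. Every pivot is chosen according to its distance from the span of all earlier pivots, so on distributed data the method appears to need many rounds of communication. Can the same pivots be found in one round, with messages hardly longer than the output?

We answer this question for every rule that draws pivots with probability proportional to the $p$-th power of that distance. For every kernel, it suffices for each worker to send $\tilde O(k^{\max(1,p/2)})$ points, once. With high probability, the master then recovers the very $k$ pivots that the sequential algorithm draws on the whole dataset. The bound is optimal up to logarithmic factors for each fixed $p>0$. In particular, randomly pivoted Cholesky ($p=2$) runs in one round, or in one streaming pass, with $\tilde O(k)$ points, and no larger exponent has this property. Greedy pivoting needs $\Omega(k)$ rounds unless the communication grows linearly with the number of points. The upper bound follows from a structural theorem: the entire adaptive sample can be placed inside an independent leverage score sample.

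## 1 Introduction

Kernel methods on large datasets usually work in the span of a few selected data points. Incomplete Cholesky decomposition selects these points one at a time, favoring those that the current span represents poorly. Its randomized form is known as adaptive sampling [DV06] or randomly pivoted Cholesky (RPCholesky) [CETW25]. It is among the most accurate selection methods in practice, and it needs a nearly optimal number of points in theory [Epp26]. When the data are spread over many machines, however, each new pivot changes the selection probabilities on all of them. Is repeated interaction the price of adaptivity?

Balcan, Liang, Song, Woodruff and Xie [BLSWX16] met this obstacle in their work on distributed kernel PCA. They noted that incomplete Cholesky takes a round per pivot, and left open how to distribute it efficiently. They designed a different method, which combines leverage score sampling with a single batch of adaptive sampling, and analyzed it for polynomial and shift-invariant kernels.

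In this paper, we distribute the sequential algorithm itself. We consider the rules that sample a point in proportion to the $p$-th power of its distance from the current span. The case $p=1$ is used for robust subspace approximation [DV07], $p=2$ is RPCholesky, $p=4$ was proposed for Frobenius norm error [Ste24], and $p=\infty$ is the classical greedy rule. For $k$ pivots and $n$ points, we obtain the following.

| Pivot rule | Cost per worker |
|---|---|
| $0<p\le 2$ | $\tilde\Theta(k)$ points in one round |
| $2<p<\infty$ | $\tilde\Theta(k^{p/2})$ points in one round |
| greedy | $\Omega(n/k^2)-O(k\log n)$ bits, even with $k/5$ rounds |

The protocol uses only kernel evaluations. It reproduces the joint distribution of the whole pivot sequence, so guarantees and empirical findings for the sequential algorithm carry over. Its cost is logarithmic in the inverse failure probability and in the inverse stopping tolerance.

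The messages are also mergeable. This gives a one-pass version of RPCholesky that stores $\tilde O(k)$ points and takes $\tilde O(nk^2)$ operations, which is the sequential cost up to logarithms.

Leverage score sampling and adaptive sampling are usually treated as competitors. Our proof shows that, after logarithmic oversampling, the first contains the second. The adaptive sample can then be extracted without looking at the other points.

**Outline.** Sections 2 and 3 cover earlier work and definitions. Section 4 explains the approach and states the results. Section 5 develops the algorithm and its analysis, and Section 6 proves the lower bounds. The appendix contains implementation details and one deferred proof.

## 2 Related Work

The closest result is due to Mahabadi, Razenshteyn, Woodruff and Zhou [MRWZ20]. They simulate adaptive sampling for $p\in\{1,2\}$ in one pass, within total variation distance $\delta$. Their turnstile model allows entrywise updates and is more general than ours. Their space is polynomial in $k$, $1/\delta$ and the dimension of the feature space, which may be infinite for a kernel. Deshpande and Pratap [DP22] imitate adaptive sampling in one pass at a cost polynomial in the inverse additive error.

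Epperly, Tropp and Webber [ETW24] simulate RPCholesky exactly by block rejection sampling, returning to the full dataset after each block. Makarychev, Reddy and Shan [MRS20] simulate $k$-means++ exactly in logarithmically many rounds using a race of exponential clocks. We also use such a race, in the integrated form of Sellke [Sel83].

Ridge leverage scores give small samples for arbitrary kernels [CMM17, MM17], and these samples can be merged and resampled [CLV17]. For other exponents, the corresponding tools are Lewis weights [Lew78, CP15] and coresets for $\ell_p$ subspace approximation [WY25], whose size has the same exponent $\max(1,p/2)$. Our sampling step is of this familiar kind. Those works prove that the sample approximates costs, whereas we prove that it contains the actual pivots.

Determinantal point processes can also be drawn from intermediate leverage score samples [DCV19, ALV22]. When the kernel matrix is a rank-$k$ projection, RPCholesky is such a process, and $O(k\log k)$ proposals suffice [BTA23]. For a general matrix, RPCholesky is not determinantal.

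Spectral norm bounds for the RPCholesky residual appear in [Epp26]. The preprint [KI27] obtains such bounds from a trace inequality with a convex cutoff, and Lemma 5 uses a potential of the same type. Our one-round lower bound uses nearly orthogonal vectors, as do lower bounds for subspace sketches [LWW21].

## 3 Backgrounds

The data are the $n$ columns of $A\in\mathbb R^{d\times n}$, each with at most $\rho$ nonzero entries. They are divided arbitrarily among $s$ workers. In a *round*, every worker sends one message to a master, and the master replies. Our algorithms use exact real arithmetic and count a real number as one word. Our lower bounds count bits and allow shared randomness. Constants in $O_p$ and $\Omega_p$ depend only on $p$.

**Kernels and Pivoting.** Let $\phi$ be the feature map of a positive semidefinite kernel. Put $x_i=\phi(A_{:i})$ and $K_{ij}=\langle x_i,x_j\rangle$. We ignore points with $x_i=0$ and work in the finite-dimensional space $\mathcal H=\operatorname{span}\{x_i\}$. For $S\subseteq[n]$, let $P_S$ project onto the orthogonal complement of $\{x_j:j\in S\}$, and define
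$$w_i(S)=\|P_Sx_i\|^p,\qquad \Phi(S)=\sum_{i=1}^n w_i(S),\qquad \Phi_0=\Phi(\emptyset).$$
For $p=2$, the $w_i(S)$ form the diagonal of the Cholesky residual, and $\Phi(S)$ is the trace error of the Nyström approximation.

**Definition 1.** *Fix $k\ge1$ and a tolerance $\eta\in(0,1)$. Starting from $S=\emptyset$, $p$-pivoting repeatedly adds a point $i$ with probability $w_i(S)/\Phi(S)$. It stops when $|S|=k$ or $\Phi(S)\le\eta\Phi_0$. The resulting ordered list is the pivot sequence.*

*A protocol simulates $p$-pivoting with failure probability $\delta$ if, on every input, its output list of at most $k$ data points can be coupled to begin with the pivot sequence with probability at least $1-\delta$.*

If no $k-1$ points reach the tolerance, this says that the two ordered lists are within total variation distance $\delta$. Otherwise the protocol may append pivots after the tolerance is reached, which only lowers the error.

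**Exponential Clocks.** Give each point an independent uniform $U_i\in(0,1)$ and the clock $E_i=-\ln(1-U_i)$. In the *race*, $S_t$ is the set of points that have fired by time $t$. Point $i$ fires when its *hazard*
$$H_i(t)=\int_0^t w_i(S_u)\,du$$
reaches $E_i$. Ties have probability zero and are broken by index. The race continues until all residuals vanish. Write $P_t=P_{S_t}$, and let $\sigma$ be the time at which the stopping rule of Definition 1 is met.

**Lemma 1.** *(a) The list of firings in $[0,\sigma]$ is distributed as the pivot sequence. (b) If $Y$ contains all these points, then the race on $Y$ alone, with the same clocks, has the same firings in $[0,\sigma]$.*

*Proof.* Given the history, the remaining amounts $E_i-H_i(t)$ of the unfired points are independent standard exponentials. They are consumed at speeds $w_i(S_t)$, which gives (a). A hazard depends only on the earlier firings and their times, so (b) follows by induction on the firings. ∎

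## 4 Overview

By Lemma 1, a worker may discard any point that will not fire by time $\sigma$. It has to recognize almost all such points without seeing the other workers' data.

**Challenges.** There are four difficulties.

**I.** The residual of a local point depends on unknown pivots, and the local data need not have low rank.

**II.** Running $p$-pivoting on a reweighted sample changes the normalizing constants at every step, and hence the distribution.

**III.** For $p=2$, the largest probability that a point can have in one step is at most a constant times its ridge leverage score. The scores sum to $O(k)$. Charging this worst case in each of $k$ steps gives messages of order $k^2$.

**IV.** A summary in a stream is compressed many times, and approximation errors could accumulate.

**Algorithm.** We address these in turn.

**I.** Scores. A regularized form of Lewis weights bounds all local residuals through one number, the spectral norm $\alpha_t$ of a reweighted residual covariance (Section 5.1).

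**II.** Conditioned clocks. The same $U_i$ decides whether a point is sampled and when it fires. A point kept with probability $q_i$ then fires at least $1/q_i$ times as fast (Section 5.2).

**III.** Domination. A large $\alpha_t$ makes the local points fire quickly enough to halve it. During one halving, a point collects only $O(\log k)$ times its score in hazard when $p\le2$, however many pivots are drawn meanwhile. We therefore pay for logarithmically many halvings instead of $k$ steps (Section 5.3).

**IV.** Merging. The argument in III needs only lower bounds on firing rates. By II, it applies directly to a sample of a sample, so no approximation has to be maintained (Section 5.4).

**Main Theoretical Results.** A *merge tree* is a rooted tree, fixed independently of the clocks, in which each data point is assigned to one node. Each node compresses its own points together with its children's summaries. The root produces the output.

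**Theorem 1.** *Fix $p>0$. For all $k,N\ge1$ and $\eta,\delta\in(0,1)$, there is a bound*
$$m=O_p\Big(k^{\max(1,p/2)}\,\log(2k)\,\log\frac{2kN}{\eta\delta}\Big)$$
*with the following property. For every kernel, dataset and merge tree with at most $N$ nodes, with probability at least $1-\delta$:*

1. *Every summary consists of at most $m$ data points, with two numbers attached to each.*
2. *The output of Algorithm 2 begins with the pivot sequence of the race on the entire dataset.*

Taking $N=s+1$ gives a one-round protocol with $O(s\rho m)$ words, independent of $n$ and of the feature dimension. Taking a path with $m$ new points per node, and $N=n$, gives a one-pass algorithm that stores $2m$ points. For $p=2$, the latter uses $O(nm)$ kernel evaluations and $O(nm^2)$ further operations (Appendix A).

As an example of a guarantee that carries over, Epperly [Epp26] shows that $k=O(r/\epsilon+r\sqrt{\log r})$ steps of RPCholesky have expected trace error at most $1+\epsilon$ times that of the best rank-$r$ approximation. Our output satisfies this bound with an additional term $(\eta+\delta)\operatorname{tr}K$, using one round and $\tilde O(s\rho r/\epsilon)$ words.

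The exponent in Theorem 1 cannot be improved, even by messages of arbitrary form.

**Theorem 2.** *Fix $p>0$. Let $k$ be sufficiently large, $s\ge2$, $d\ge2k$ and $\eta\le k^{-p-4}$. Any one-round protocol that simulates $p$-pivoting for the linear kernel on $\mathbb R^d$ with failure probability $0.1$ sends $\Omega_p(s\,d\,k^{\max(1,p/2)})$ bits in expectation on some input.*

For the greedy rule, which always takes the largest residual, the obstacle observed in [BLSWX16] is unavoidable.

**Theorem 3.** *Let $k\ge10$ and $n\ge2k$. Any protocol that finds the first $k$ greedy pivots with probability $2/3$ in at most $k/5$ rounds communicates $\Omega(n/k^2)-O(k\log n)$ bits in the worst case. This holds for two workers, the linear kernel and $\rho=5$.*

## 5 Distributed Random Pivoting

A *summary* is a set $Y\subseteq[n]$ in which each point carries $U_i$ and a threshold $q_i\in(0,1]$ with $U_i\le q_i$. A raw point has $q_i=1$. Throughout this section,
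$$y_i=q_i^{-1/p}x_i,\qquad \nu=(2k)^{\max(0,\,p/2-1)},\qquad c=2^{-p-3},$$
$$\beta=\frac{\delta}{5N},\qquad h=2k+2\ln\frac1\beta,\qquad \Lambda=C_p\,\nu\,\ln(2k)\,\ln\frac{2k}{\eta\beta},$$
where $C_p$ is a sufficiently large constant.

### 5.1 Computing Scores

**Definition 2.** *Given $a_i>0$ for $i\in Y$ and $\lambda\ge0$, put $G=\sum_{i\in Y}a_i^{p-2}y_iy_i^\top$. The numbers $\ell_i=a_i^p$ are scores for the summary if the following hold.*

- **P1** *(Leverage): $\langle y_i,(G+\lambda I)^{-1}y_i\rangle\le a_i^2$ for all $i$, with the inverse taken on $\operatorname{span}\{y_i\}$.*
- **P2** *(Size): $\sum_{i\in Y}\ell_i\le2k$.*
- **P3** *(Tail): $\sum_{i\in Y}\|Py_i\|^p\ge k(\lambda/2)^{p/2}$ for every orthogonal projector $P$ on $\mathcal H$ with $\dim\ker P\le k$.*

**Lemma 2.** *Scores exist for every $p>0$, and they can be chosen as a function of the Gram matrix of the $y_i$.*

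For $p=2$, these are the rank-$k$ ridge leverage scores of [CMM17]. Here $G=\sum y_iy_i^\top$. Let $k\lambda$ be the sum of all but its $k$ largest eigenvalues, and take equality in P1. The top $k$ eigenvalues and the remaining ones each contribute at most $k$ to $\sum\ell_i=\operatorname{tr}G(G+\lambda I)^{-1}$, giving P2. The Eckart–Young theorem gives P3. Other exponents are treated in Appendix B.

The next lemma bounds the residuals from above, and bounds from below the rate at which a large direction is removed.

**Lemma 3.** *Let $P$ be an orthogonal projector and $\alpha=\|PGP\|_2$.*

*(a) For every $i\in Y$, $\|Py_i\|^p\le(\alpha+\lambda)^{p/2}\ell_i$.*

*(b) Suppose $\alpha\ge\lambda$ and $\alpha>0$. Every unit vector $u$ in the range of $P$ with $\langle u,Gu\rangle\ge\alpha/4$ satisfies*
$$\sum_{i\in Y:\,Py_i\ne0}\|Py_i\|^{p-2}\langle u,y_i\rangle^2\ \ge\ c\,\alpha^{p/2}/\nu .$$

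*(c) If $\alpha\ge\lambda$, then $\sum_{i\in Y}\|Py_i\|^p\ge c\,\alpha^{p/2}/\nu$.*

*Proof.* For a unit vector $u$ in the range of $P$, Cauchy–Schwarz and P1 give
$$\langle u,y_i\rangle^2\le(\langle u,Gu\rangle+\lambda)a_i^2\le(\alpha+\lambda)a_i^2.$$
Maximizing over $u$ proves (a).

For (b), note that $|\langle u,y_i\rangle|\le\|Py_i\|$. If $p\le2$, then (a) gives $\|Py_i\|^{p-2}\ge(2\alpha)^{p/2-1}a_i^{p-2}$. The sum is therefore at least $(2\alpha)^{p/2-1}\langle u,Gu\rangle\ge\alpha^{p/2}/8$.

If $p>2$, the sum is at least $\sum_i|\langle u,y_i\rangle|^p$. Hölder's inequality and P2 give
$$\frac\alpha4\le\sum_i a_i^{p-2}\langle u,y_i\rangle^2\le(2k)^{1-2/p}\Big(\sum_i|\langle u,y_i\rangle|^p\Big)^{2/p},$$
so the sum is at least $2^{-p}\alpha^{p/2}/\nu$.

Part (c) is trivial if $\alpha=0$. Otherwise, apply (b) to a top eigenvector of $PGP$ and use $\langle u,y_i\rangle^2\le\|Py_i\|^2$. ∎

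### 5.2 Conditioning on a Sample

Fix $Y$ and the thresholds $q_i$. A *conditioned race* is the race on all $n$ points in which the clocks outside $Y$ are arbitrary fixed numbers, while the $U_i$ for $i\in Y$ are independent and uniform on $(0,q_i)$. The original race is the case $Y=[n]$, $q_i=1$. Let $\mathcal F_t$ denote the history of firings up to time $t$.

**Lemma 4.** *Consider a conditioned race and a function $\psi(S)\ge0$ that never increases when a pivot is added. Let $\tau\le\tau'$ be finite stopping times, let $\gamma_t\ge0$ be a function of $S_t$, and let $\psi_*>0$. Suppose that for $\tau\le t<\tau'$ we have $\psi(S_t)\ge\psi_*$ and*
$$\sum_{i\in Y}\|P_ty_i\|^p\,\big(\psi(S_t)-\psi(S_t\cup\{i\})\big)\ \ge\ \gamma_t\,\psi(S_t).$$
*Then, for every $z\ge0$,*
$$\Pr\Big[\int_\tau^{\tau'}\gamma_t\,dt>z\ \Big|\ \mathcal F_\tau\Big]\le e^{-z}\,\frac{\psi(S_\tau)}{\psi_*}.$$

*Proof.* Given $\mathcal F_t$, the $U_i$ of the unfired points of $Y$ are independent and uniform on $(1-e^{-H_i(t)},q_i)$. Such a point therefore fires with intensity
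$$\frac{w_i(S_t)\,e^{-H_i(t)}}{q_i-1+e^{-H_i(t)}}\ \ge\ \frac{w_i(S_t)}{q_i}=\|P_ty_i\|^p .$$
The inequality follows from $(1-q_i)(1-e^{-H_i(t)})\ge0$.

Consider $X_t=\exp(\int_\tau^t\gamma_u\,du)\,\psi(S_t)$, stopped at $\tau'$. Between firings it grows at rate $\gamma_tX_t$. By the hypothesis, firings in $Y$ decrease it at expected rate at least $\gamma_tX_t$. Firings outside $Y$ cannot increase it. Hence $X_t$ is a nonnegative supermartingale.

If the integral exceeds $z$, then $X_t\ge e^z\psi_*$ at some time before $\tau'$. The maximal inequality for nonnegative supermartingales gives the claim. ∎

Apply the lemma on $[0,\sigma)$ with $\psi(S)=2^{-|S|}$, $\psi_*=2^{-k}$ and $\gamma_t=\frac12\sum_{i\in Y}\|P_ty_i\|^p$. This yields
$$\Pr\Big[\int_0^\sigma\sum_{i\in Y}\|P_ty_i\|^p\,dt>h\Big]\le2^ke^{-h/2}\le\beta. \tag{1}$$

### 5.3 Scores Dominate the Pivots

Fix scores for the summary, and let $\alpha_t=\|P_tGP_t\|_2$. This quantity is nonincreasing and eventually zero. We first bound the time it takes to halve.

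**Lemma 5.** *In a conditioned race, let $\theta>2\lambda$. Let $\tau$ and $\tau'$ be the first times at which $\alpha_t\le\theta$ and $\alpha_t\le\theta/2$, respectively. Then*
$$Z=\frac c\nu\Big(\frac\theta2\Big)^{p/2}(\tau'-\tau)\qquad\text{satisfies}\qquad \mathbb E\big[e^{Z/2}\mid\mathcal F_\tau\big]\le9\sqrt k .$$

*Proof.* Let $f(z)=\max(z-\theta/4,0)$ and $\psi(S)=\operatorname{tr}f(P_SGP_S)$.

*Effect of one pivot.* Write $M=P_SGP_S$. Adding a pivot $i$ replaces $M$ by $\Pi M\Pi$, where $\Pi=I-vv^\top$ and $v=P_Sx_i/\|P_Sx_i\|$. Let $\{e_j\}$ be an orthonormal eigenbasis of $\Pi M\Pi$ on $v^\perp$. Since $f$ is convex and $f(0)=0$, Jensen's inequality gives
$$\operatorname{tr}f(\Pi M\Pi)=\sum_jf(\langle e_j,Me_j\rangle)\le\sum_j\langle e_j,f(M)e_j\rangle=\operatorname{tr}f(M)-\langle v,f(M)v\rangle. \tag{2}$$
In particular, no pivot increases $\psi$, whether or not it belongs to $Y$.

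*Rate of decrease.* Let $\tau\le t<\tau'$, so that $\lambda<\theta/2<\alpha_t\le\theta$. Let $(\mu_j,u_j)$ be the eigenpairs of $P_tGP_t$ with $\mu_j>\theta/4$. Each $u_j$ satisfies the hypothesis of Lemma 3(b). By (2),
$$
\begin{aligned}
\sum_{i\in Y}\|P_ty_i\|^p\big(\psi(S_t)-\psi(S_t\cup\{i\})\big)
&\ge\sum_jf(\mu_j)\sum_{i\in Y:\,P_ty_i\ne0}\|P_ty_i\|^{p-2}\langle u_j,y_i\rangle^2\\
&\ge\frac c\nu\Big(\frac\theta2\Big)^{p/2}\psi(S_t).
\end{aligned}
$$

*Range of the potential.* Before $\tau'$ we have $\psi(S_t)\ge\theta/4$. By P1 and P2,
$$\operatorname{tr}G(G+\lambda I)^{-1}=\sum_ia_i^{p-2}\langle y_i,(G+\lambda I)^{-1}y_i\rangle\le2k.$$
An eigenvalue of $G$ above $\theta/4>\lambda/2$ contributes at least $1/3$ to this trace, so there are at most $6k$ of them. By interlacing, the same holds for $P_\tau GP_\tau$. Its eigenvalues are at most $\theta$, so $\psi(S_\tau)\le6k\cdot3\theta/4$.

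Lemma 4 now gives $\Pr[Z>z\mid\mathcal F_\tau]\le18k\,e^{-z}$. Thus $Z$ is stochastically dominated by $\ln(18k)$ plus a standard exponential, and $\mathbb E[e^{Z/2}\mid\mathcal F_\tau]\le2\sqrt{18k}\le9\sqrt k$. ∎

Summing over the halvings gives the main estimate. Put $T=h/(\eta\Phi_0)$, which is used only in the analysis.

**Lemma 6 (Domination).** *Suppose $\sum_{i\in Y}\|y_i\|^p\le\Phi_0/\beta$. In a conditioned race, with probability at least $1-2\beta$,*
$$H_i(\min(\sigma,T))\le\Lambda\,q_i\,\ell_i\qquad\text{for all }i\in Y\text{ simultaneously.}$$

*Proof.* Since $w_i(S_t)=q_i\|P_ty_i\|^p$, Lemma 3(a) gives $H_i(\min(\sigma,T))\le q_i\ell_i\,\mathcal I$, where
$$\mathcal I=\int_0^{\min(\sigma,T)}(\alpha_t+\lambda)^{p/2}\,dt .$$
It suffices to show $\mathcal I\le\Lambda$. We split the integral at the level
$$\theta_*=\max\big\{2\lambda,\ (\eta\Phi_0/k)^{2/p}\big\}.$$

*Times with $\alpha_t>\theta_*$.* Let $\theta_j=2^{-j}\alpha_0$, and let $J$ be the number of indices $j\ge0$ with $\theta_j>\theta_*$. If $J>0$, then $\alpha_0>\lambda$, and Lemma 3(c) with $P=I$ gives $\alpha_0^{p/2}\le\nu\Phi_0/(c\beta)$. Therefore
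$$J\le1+\frac2p\log_2\frac{\nu k}{c\,\eta\beta}=O_p\Big(\ln\frac{2k}{\eta\beta}\Big).$$

For $j<J$, let $Z_j$ be the variable of Lemma 5 at level $\theta_j$. The corresponding time intervals are consecutive and cover all times with $\alpha_t>\theta_*$. On the $j$-th interval, $\alpha_t+\lambda\le2\theta_j$, so it contributes at most $2^p\nu Z_j/c$ to $\mathcal I$.

Successive conditioning gives $\mathbb E\exp(\frac12\sum_jZ_j)\le(9\sqrt k)^J$. By Markov's inequality, except with probability $\beta$,
$$\sum_{j<J}Z_j\le J\ln(81k)+2\ln(1/\beta).$$

*Times with $\alpha_t\le\theta_*$.* These contribute at most $(2\theta_*)^{p/2}\min(\sigma,T)$. If $\theta_*^{p/2}=\eta\Phi_0/k$, then $T\theta_*^{p/2}=h/k$. Otherwise $\theta_*=2\lambda$. In that case, P3 and (1) give $\sigma k(\theta_*/4)^{p/2}\le h$, except with probability $\beta$. In both cases the contribution is at most $2^{3p/2}h/k$.

Combining the two ranges,
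$$\mathcal I\le\frac{2^p\nu}{c}\Big(J\ln(81k)+2\ln\frac1\beta\Big)+\frac{2^{3p/2}h}{k}\le\Lambda$$
when $C_p$ is large enough. ∎

### 5.4 Sampling and Merging Representative Points

A point fires only when its hazard reaches $E_i\ge U_i$. Lemma 6 therefore suggests discarding every point with $U_i>\Lambda q_i\ell_i$.

> **Algorithm 1.** $\textbf{Reduce}(Y)$
>
> 1. Compute scores $\ell_i$ for the vectors $q_i^{-1/p}x_i$, by a fixed rule that does not read the $U_i$.
> 2. Replace each $q_i$ by $q_i\min\{1,\Lambda\ell_i\}$.
> 3. Return the points with $U_i\le q_i$, together with their values $U_i$ and $q_i$.

**Lemma 7.** *Let $(Y,q)$ be the input to Reduce at a fixed node of a merge tree. Condition on all decisions to keep or discard made below that node, and on the clocks outside $Y$. Then the race is a conditioned race for $(Y,q)$. Moreover, unconditionally, $\mathbb E\sum_{i\in Y}\|y_i\|^p\le\Phi_0$.*

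*Proof.* Each decision compares one $U_i$ with a threshold determined by the data and the earlier decisions. Hence the set of vectors $(U_1,\dots,U_n)$ producing a given record of decisions is a product of intervals. Thresholds only decrease, so the interval of a surviving point is $(0,q_i]$. This proves the first claim.

It follows that, given the earlier decisions, a call to Reduce keeps its points independently with probabilities $\min\{1,\Lambda\ell_i\}$. It multiplies each threshold by the same factor. By induction along the tree, $\mathbb E[\mathbf 1\{i\in Y\}/q_i]=1$ for every point assigned to the node's subtree. Multiplying by $\|x_i\|^p$ and summing proves the second claim. ∎

### 5.5 Overall Algorithm

> **Algorithm 2.** $\textbf{disPivot}(A,k,p,\eta,\delta)$
>
> 1. Each worker draws $U_i$ and sets $q_i=1$ for its points. It applies Reduce and sends the result to the master.
> 2. The master runs the race on the received points with clocks $E_i=-\ln(1-U_i)$. It stops when $k$ points have fired or all their residuals vanish.
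> 3. The master sends the list of fired points to the workers.
>
> On a general merge tree, each node applies Reduce to its raw points together with its children's summaries, and the root performs step 2. The root may skip Reduce.

The race in step 2 uses the original vectors $x_i$. The thresholds enter only through the conditional law of the clocks.

*Proof of Theorem 1.* Before time $\sigma$ we have $\Phi(S_t)>\eta\Phi_0$. Applying (1) to the original race shows that $\sigma\le T$, except with probability $\beta$.

Fix a node with input $(Y,q)$. By Lemma 7 and Markov's inequality, the hypothesis of Lemma 6 fails with probability at most $\beta$. When it holds, Lemmas 6 and 7 show that the domination bound fails with probability at most $2\beta$.

Given the earlier decisions, the number of points kept at this node is a sum of independent Bernoulli variables. Its mean is at most $2k\Lambda$ by P2. By the Chernoff bound, it exceeds $m=\lceil4k\Lambda\rceil$ with probability at most $e^{-2k\Lambda/3}\le\beta$.

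Over all nodes, the total failure probability is at most $(4N+1)\beta\le\delta$. Suppose that no failure occurs. Then the size bound holds everywhere.

Let $i$ be a point that fires by time $\sigma$ in the full race. At any node that receives $i$,
$$U_i\le E_i=H_i(\sigma)\le\Lambda q_i\ell_i\qquad\text{and}\qquad U_i\le q_i,$$
so Reduce keeps it. Thus every pivot reaches the root, and Lemma 1(b) completes the proof. ∎

**Zero failure probability.** Suppose that the workers keep their clocks, and that the master also sends the firing times. Each worker can check whether any of its discarded points would have fired, and report its residual sum after each pivot. This detects a failure in one more round with $O(k)$ words per worker. After a failure, the same race can be rerun one pivot per round. The output then has exactly the distribution of Definition 1.

**Zero tolerance.** For $t<\sigma$, Lemma 3(c) and P3 together give $(\alpha_t+\lambda)^{p/2}=O_p(\nu)\sum_{i\in Y}\|P_ty_i\|^p$. By (1), a choice $\Lambda=O_p(\nu h)$ therefore works even for $\eta=0$. This is the worst-case charge described in Challenge III, and it costs roughly an extra factor $k$.

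## 6 Lower Bounds

### 6.1 Random Pivoting in One Round

One worker can remove every direction but one, and so force the last pivot to be a chosen point of another worker.

*Proof of Theorem 2.* Choose $L=\Theta_p(k^{\max(1,p/2)})$ unit vectors $c_1,\dots,c_L\in\mathbb R^k$ such that
$$\frac1L\sum_j\sum_{i\ne j}|\langle c_i,c_j\rangle|^p\le\frac1{100}. \tag{3}$$
For $p\le2$, take the standard basis. For $p>2$, take $L=\lfloor(k/p)^{p/2}/100\rfloor$ independent normalized sign vectors. Khintchine's inequality gives $\mathbb E|\langle c_i,c_j\rangle|^p\le(p/k)^{p/2}$, so some choice satisfies (3).

Worker 1 holds $x_i=(c_i,\xi z_i)$ for $i\in[L]$. Here the $z_i$ are independent and uniform in $\{\pm1\}^{d-k}$, and $\xi>0$ is small. For an independent uniform $j\in[L]$, worker 2 holds $k-1$ orthogonal vectors of length $(100kL)^{1/p}$ spanning $c_j^\perp\subset\mathbb R^k$. Pad all workers' inputs to a common size with zero vectors.

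First let $\xi=0$. As long as only worker 2's vectors have been chosen and one remains, the next pivot comes from worker 1 with probability at most $1/(100k)$. So with probability at least $0.99$, worker 2 supplies the first $k-1$ pivots.

During these steps, $x_j$ keeps its full residual. Thus $\Phi\ge1>\eta\Phi_0$, because $\Phi_0<101k^2L\le k^{p+4}$, and a $k$-th pivot is drawn. Its weights are $|\langle c_i,c_j\rangle|^p$. By (3), it is $x_j$ with overall probability at least $0.98$.

By continuity, this probability is at least $0.97$ for a sufficiently small fixed $\xi>0$. The master therefore learns $z_j$ with probability at least $0.87$.

Let $M$ be worker 1's message and $R$ the shared randomness. The triple $(z,M,R)$ is independent of $j$, and the other messages do not depend on $z$. Independence of the $z_i$ and Fano's inequality give
$$H(M\mid R)\ \ge\ \sum_{i=1}^LI(z_i;M\mid R)\ \ge\ L\big(0.87(d-k)-1\big)=\Omega(Ld).$$
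So the expected length of $M$ is $\Omega(Ld)$.

The same argument applies to every worker. In one round, a message depends only on the worker's own input and the randomness. Giving all workers inputs of the first kind thus forces $\Omega(sLd)$ bits in expectation, and some fixed input attains this average. ∎

### 6.2 Greedy Pivoting

We use the pointer chasing theorem of Yehudayoff [Yeh20], which strengthens [NW93], in the following weak form. Two players hold maps $f_1,f_0:[L]\to[L]$. Put $v_1=1$ and $v_{j+1}=f_{j\bmod2}(v_j)$. For $k\ge10$, any randomized protocol that computes $v_k$ with probability $2/3$ using at most $k/2$ messages communicates $\Omega(L/k)-O(k\log L)$ bits.

*Proof of Theorem 3.* Let $L=\lfloor n/k\rfloor$. Take orthonormal vectors $e_1,\dots,e_k$ and $k+1$ further mutually orthogonal coordinate planes. Let $g_j(v)$ be the unit vector at angle $\pi v/L$ in plane $j$, and let $g_j^\perp(v)$ be its rotation by $\pi/2$. Set $\epsilon=1/(36L^2)$ and $r_j^2=1-j\epsilon/(k+1)$.

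For $j\in[k]$, layer $j$ consists of the points
$$x_{j,v}=\frac{r_j}{\sqrt6}\Big(2e_j+g_j(v)+g_{j+1}^\perp\big(f_{j\bmod2}(v)\big)\Big),\qquad v\in[L],$$
except that layer 1 contains only $x_{1,1}$. One worker holds the odd layers and the other holds the even layers. Each point has norm $r_j$ and at most five nonzero coordinates.

The inner products are as follows.

- Within a layer, they are at least $1/6$.
- Between $x_{j,v}$ and $x_{j+1,v'}$, the inner product is $\frac16r_jr_{j+1}\sin\big(\pi(v'-f_{j\bmod2}(v))/L\big)$. It vanishes if $v'=f_{j\bmod2}(v)$, and otherwise has magnitude at least $1/(6L)$.
- Between layers that are further apart, they vanish.

Hence a point that is not orthogonal to all earlier pivots has squared residual at most $1-\epsilon$. A point of layer $j$ that is orthogonal to them has squared residual $r_j^2>1-\epsilon$.

The first greedy pivot is $x_{1,1}$. Suppose the first $j<k$ pivots are $x_{1,v_1},\dots,x_{j,v_j}$. In layers $1,\dots,j+1$, the only point orthogonal to all of them is $x_{j+1,v_{j+1}}$. Later layers have smaller norms, so this point is the unique next pivot. By induction, the $k$-th pivot reveals $v_k$.

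Let the first player simulate the master along with the first worker. A protocol with $r\le k/5$ rounds becomes a two-player protocol with at most $2r+1\le k/2$ messages. The pointer chasing theorem gives the bound. ∎

## 7 Conclusion

Randomized incomplete Cholesky decomposition can be carried out on distributed data in one round, for every kernel and without changing its pivots. The necessary and sufficient message size is $k^{\max(1,p/2)}$ points up to logarithmic factors. RPCholesky is thus the greediest rule in this family with near-linear messages, while the greedy rule itself needs $\Omega(k)$ rounds. We do not know whether the factor $\log(1/\eta)$ is necessary. We also have not analyzed floating-point error, or the time needed to compute scores when $p\ne2$.

## Appendix A. Remark on Implementation with Kernel Evaluations

The scores depend only on the matrix $\tilde K_{ij}=(q_iq_j)^{-1/p}K_{ij}$ for $i,j\in Y$. For $p=2$, they are the diagonal entries of $\tilde K(\tilde K+\lambda I)^\dagger$, where $k\lambda$ is the sum of all but the top $k$ eigenvalues of $\tilde K$. One call to Reduce thus takes $|Y|^2$ kernel evaluations and one eigendecomposition, which we count as $O(|Y|^3)$ operations.

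Reading a stream in blocks of $m$ points keeps $|Y|\le2m$ on the success event of Theorem 1. The totals are $O(nm)$ kernel evaluations and $O(nm^2)$ operations, with $O(m^2)$ words of workspace. Workers in the one-round protocol can process their data in the same way, which replaces $N=s+1$ by $N=n+s+1$ inside the logarithm.

The master runs ordinary pivoted Cholesky on the received set $Y$, with one change in the pivot rule. It maintains the hazards, selects the point minimizing $(E_i-H_i)/w_i$, and advances time by that minimum. Here $w_i$ is the residual diagonal entry raised to the power $p/2$. This takes $O(|Y|k)$ kernel evaluations and $O(|Y|k^2)$ operations. Once the pivots are broadcast, each worker computes its rows of the Cholesky factor locally.

## Appendix B. Additional Proofs

**Lemma 2 (restated).** *Scores exist for every $p>0$, and they can be chosen as a function of the Gram matrix of the $y_i$.*

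*Proof.* We add a ridge term to Lewis's determinant maximization [Lew78]. Assume $Y\ne\emptyset$, and let $V=\operatorname{span}\{y_i\}$ have dimension $r$. For a positive definite operator $B$ on $V$, put
$$F(B)=\sum_i\langle y_i,By_i\rangle^{p/2}.$$
Since the $y_i$ span $V$, we have $F(B)\ge c_0\|B\|_2^{p/2}$ for some $c_0>0$. The constructions below can be carried out in coordinates obtained by factoring the Gram matrix.

*Case $r\le2k$.* The function $\ln\det B-\frac2pF(B)$ tends to $-\infty$ when $B$ becomes singular or unbounded. It therefore has a maximizer, at which
$$B^{-1}=\sum_i\langle y_i,By_i\rangle^{p/2-1}y_iy_i^\top.$$
Set $\lambda=0$ and $a_i^2=\langle y_i,By_i\rangle$. Then $G=B^{-1}$, so P1 holds with equality. Also $\sum_ia_i^p=\operatorname{tr}(GB)=r\le2k$, and P3 is trivial.

*Case $r>2k$.* Maximize
$$\ln\det B-\operatorname{tr}B-\frac{4k}{p}\ln F(B).$$
Up to an additive constant, this is at most $\ln\lambda_{\min}(B)+(r-1-2k)\ln\|B\|_2-\|B\|_2$. Since $r-1-2k\ge0$, a maximizer again exists. It satisfies
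$$B^{-1}=I+\frac{2k}{F(B)}\sum_i\langle y_i,By_i\rangle^{p/2-1}y_iy_i^\top.$$
Set $\lambda=(F(B)/2k)^{2/p}$ and $a_i^2=\langle y_i,By_i\rangle/\lambda$. Then $\lambda B^{-1}=G+\lambda I$ on $V$, and $\sum_ia_i^p=2k$. Thus P1 and P2 hold with equality.

To prove P3, put $Q=G+\lambda I$ on $\mathcal H$. Let $\Pi$ project onto the orthogonal complement of $Q^{-1/2}(\ker P)$, and let $b_i=\|\Pi Q^{-1/2}y_i\|$. Then
$$b_i\le a_i\qquad\text{and}\qquad b_i=\|\Pi Q^{-1/2}Py_i\|\le\|Py_i\|/\sqrt\lambda .$$
The operator $Q^{-1/2}GQ^{-1/2}$ lies between $0$ and $I$ and has trace $2k$. Since $\dim\ker\Pi\le k$,
$$\sum_ia_i^{p-2}b_i^2=\operatorname{tr}\big(\Pi Q^{-1/2}GQ^{-1/2}\big)\ge k .$$

If $p\le2$, then $a_i^{p-2}b_i^2\le b_i^p$, so $\sum_ib_i^p\ge k$. If $p>2$, Hölder's inequality gives $k\le(2k)^{1-2/p}(\sum_ib_i^p)^{2/p}$, so $\sum_ib_i^p\ge2^{1-p/2}k$. In either case,
$$\sum_i\|Py_i\|^p\ge\lambda^{p/2}\sum_ib_i^p\ge k(\lambda/2)^{p/2}. \qquad ∎$$
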